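# Analysis of Gaussian-Smoothed Ising Problems with Discrete Coupling: A Quadratic Isolation Theorem and the ½ log₂ N Bit Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Ising machine stores each coupling in a word of finite length, so its ground state may differ from the intended one. We ask how long the word must be. The feasible set, the underlying cost function and the nominal couplings are arbitrary. We assume only that all pair couplings of the $N$ spins contain independent standard Gaussian components. We prove that the regions of coupling space on which the ground state is constant have total Gaussian surface area at most $N^{1/2+o(1)}$. Consequently, disregarding the global spin flip, the energy gap is below $y$ with probability at most $yN^{o(1)}$, whereas the general isolation lemma gives $O(yN^2)$. If the nominal couplings have size $N^{o(1)}$, rounding to $(\frac12+o(1))\log_2N$ bits preserves the exact ground state with high probability. The constant $\frac12$ is optimal. For every unconstrained quadratic problem whose nominal coupling matrix has norm $O(\sqrt N)$, no decoder can recover the ground state from entrywise words of $\frac12\log_2N-\omega(1)$ bits. Both bounds apply to the Hopfield model with a Gaussian glassy part.

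## 1. Introduction

Scheduling, partitioning, routing and many other discrete tasks can be written as the minimization of a Hamiltonian [1],

$$
\mathcal H_J(\sigma)=V(\sigma)-\sum_{i<j}J_{ij}\sigma_i\sigma_j,\qquad \sigma\in\Omega\subset\{-1,+1\}^N. \tag{1}
$$

Here $J_{ij}$ is a coupling strength, $\Omega$ expresses the constraints, and $V$ collects fields and other costs. Several machines with all-to-all couplings have been built for quadratic problems of this kind [2–4]. They must store about $N^2/2$ couplings, which favors short words. A word that is too short, however, changes the solution [5].

Sasaki and Aonishi [6] studied this trade-off in the Hopfield model. Following Sompolinsky [7], they replaced the discretization error by a Gaussian glassy coupling and applied the replica method. They found that eight bits retain almost the whole memory capacity, and they suggested that similar word lengths would serve for other Ising models.

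When the goal is the exact ground state, the precision is expected to grow with $N$. Albash, Martin-Mayor and Hen [8] argued, with numerical and experimental support, that analog errors must decrease as a model-dependent power of $N$. For the Sherrington–Kirkpatrick (SK) model, physical arguments place level crossings at perturbations of relative size $N^{-1/2}$ [9, 10]. Disorder chaos in that model is known rigorously [11, 12].

For general problems, the main tool is the isolation lemma [13], in the form given by Beier and Vöcking [14] for smoothed analysis [15]. With $n$ independent weights of bounded density, the best two solutions are within $y$ of each other with probability $O(ny)$. Friedlander [16] recently treated stability radii over general 0/1 polytopes. The order $ny$ cannot be improved for general linear objectives. For Eq. (1) it is $N^2y$, and it shows that some constant multiple of $\log N$ bits suffices.

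In this paper, we show that quadratic Gaussian weights isolate the optimum much more strongly, for every $\Omega$ and $V$. The factor $N^2$ becomes $N^{o(1)}$, and the optimal constant in front of $\log_2N$ is $\frac12$.

For the SK model, the usual reason for such stability is the pseudogap argument [17]: two soft spins could be flipped together to lower the energy. That argument is unavailable here, because the combined move may be forbidden by $\Omega$ or penalized by $V$. We replace it with a translation of the couplings that preserves two competing ground states at once.

## 2. Model

Let $\Omega$, $V:\Omega\to\mathbb R$ and the nominal couplings $\bar J$ be arbitrary and deterministic. Put $n=\binom N2$ and

$$
J=\bar J+g,
$$

where $g$ has the standard Gaussian law $\gamma$ on $\mathbb R^n$, with density $\varphi$. Other noise strengths are covered by rescaling. Random $\Omega,V,\bar J$ independent of $g$ are covered by conditioning.

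The couplings do not distinguish $\sigma$ from $-\sigma$. If both are feasible, we retain only one with the smaller value of $V$. Thus $\Omega$ has no antipodal pair, and all statements disregard the global flip. We assume $|\Omega|\ge2$.

For $v\in\{0,\pm1\}^N$, let $x_v=(v_iv_j)_{i<j}$. We write

$$
\Phi_g(\sigma)=-\mathcal H_{\bar J+g}(\sigma)=\Phi_0(\sigma)+\langle g,x_\sigma\rangle .
$$

The ground state $\sigma(g)$ maximizes $\Phi_g$ and is almost surely unique. The *cell* of $\sigma$ is the open convex polyhedron

$$
\mathcal C_\sigma=\{g:\Phi_g(\sigma)>\Phi_g(\tau)\text{ for all }\tau\in\Omega\setminus\{\sigma\}\}.
$$

Its Gaussian surface area and the total area are

$$
a_\sigma=\int_{\partial\mathcal C_\sigma}\varphi,\qquad A=\sum_\sigma a_\sigma .
$$

If $\sigma$ and $\tau$ have Hamming distance $d(\sigma,\tau)=k\ge1$, then

$$
2\sqrt{N-1}\le|x_\sigma-x_\tau|=2\sqrt{k(N-k)}\le2\sqrt{kN}. \tag{2}
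$$

Let $\nu_{\sigma\tau}=(x_\sigma-x_\tau)/|x_\sigma-x_\tau|$. The distance from $g\in\mathcal C_\sigma$ to the boundary of its cell is

$$
D(g)=\min_{\tau\ne\sigma}\frac{\Phi_g(\sigma)-\Phi_g(\tau)}{|x_\sigma-x_\tau|}.
$$

Throughout, $N$ exceeds an absolute constant. The positive constants $c,C$ are absolute and may change from line to line. In particular, none of them depends on $\Omega$, $V$ or $\bar J$.

Put $L=4\sqrt{\log N}$. Let $\mathcal G$ be the set of $g$ such that

$$
|\langle g,x_v\rangle|\le Lk^{3/2},\qquad |\langle g,\nu_{\sigma\tau}\rangle|\le3\sqrt N, \tag{3}
$$

for every $k$, every $v\in\{0,\pm1\}^N$ with $k$ nonzero entries, and all $\sigma\ne\tau$. A union bound gives

$$
\gamma(\mathcal G^c)\le2\sum_{k\ge2}(2N)^kN^{-16k}+2\cdot4^Ne^{-9N/2}\le N^{-10}.
$$

The case $k=2$ shows that $|g_{ij}|\le2^{3/2}L$ on $\mathcal G$.

## 3. Theory

### 3.1 Surface Area of the Ground-State Cells

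**Theorem 1.** *For every $\Omega$, $V$ and $\bar J$,*

$$
A\le\sqrt N\;2^{60\sqrt{\log_2N}}.
$$

The exponent $\frac12$ is optimal. In the SK model each cell has measure $2^{1-N}$, so Gaussian isoperimetry gives $A\ge c\sqrt N$.

We measure the area by rotating the couplings. Let $\xi$ be an independent copy of $g$, and put

$$
g_\theta=g\cos\theta+\xi\sin\theta .
$$

This process is stationary. The relation between such perturbations and surface area goes back to Ledoux [18], and Kane [19] bounded areas by counting sign changes along these circles. We use the following standard facts.

- **Rice formula** [20]. If $F$ is a Borel subset of a hyperplane, the expected number of $\theta\in[0,s]$ with $g_\theta\in F$ is $s\sqrt{2/\pi}\int_F\varphi$.
- **Prékopa's theorem** [21]. Marginals of log-concave functions are log-concave.
- **Hypercontractivity** [22]. If $\xi,\xi'$ are standard Gaussian vectors with correlation $\rho\in[0,1]$, then $\Pr[\xi\in B,\xi'\in B]\le\gamma(B)^{2/(1+\rho)}$.
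- **Isoperimetry and concentration** [23]. The Gaussian surface area $\gamma^+$ satisfies $\min\{\gamma(B),1-\gamma(B)\}\le2\gamma^+(B)$. If $F$ is $\kappa$-Lipschitz, then $\mathbb Ee^{t(F(g)-\mathbb EF(g))}\le e^{t^2\kappa^2/2}$.

Define

$$
p(s)=\Pr[\sigma(g_s)\ne\sigma(g)],\qquad u(s)=\sum_\sigma\min\{\gamma(\mathcal C_\sigma),\,sa_\sigma\},\qquad r(s)=\frac{u(s)}s .
$$

The quantity $r(s)$ is the area visible at resolution $s$. Clearly $r(s)\le\min\{A,1/s\}$.

**Lemma 1.**

(a) $p(s)\le\Pr[\sigma(g_\theta)\text{ is not constant on }[0,s]]\le u(s)$.

(b) *For $s\le N^{-1/2}$, we have* $\frac12u(s)\le\Pr[D(g)\le s]\le Cp(s)+s$.

(c) $A\le N$ *and* $A\le r(N^{-2})+1$.

The proof is in Appendix A. The elementary bound $A\le N$ would lead to $\log_2N$ bits. To improve it, we show that an arc much shorter than $N^{-1/2}$ rarely contains three ground states at comparable mutual distances. Such an arc then contains few ground states, so little area is lost when the resolution is made coarser.

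### 3.2 Margin Between Two Ground States

**Lemma 2.** *Fix $S,\epsilon\in(0,1]$ and $\theta,\theta'\in[0,S]$. Outside an event of probability at most $2\epsilon Lu(S)+N^{-10}$, the following holds. If $\sigma=\sigma(g_\theta)$ and $\tau=\sigma(g_{\theta'})$ differ at $k\ge1$ sites, then every $\eta\in\Omega$ satisfies*

$$
\Phi_{g_{\theta'}}(\tau)-\Phi_{g_{\theta'}}(\eta)\ge\epsilon k^{-3/2}j(k-j), \tag{4}
$$

*where $j$ is the number of those $k$ sites at which $\eta$ agrees with $\sigma$.*

*Proof.* Fix $\sigma\ne\tau$. Put $v=(\sigma-\tau)/2$ and $h=\epsilon k^{-3/2}$. Since $v\cdot\eta=2j-k$,

$$
\langle x_v,x_\eta\rangle=\frac{(v\cdot\eta)^2-k}{2}=\binom k2-2j(k-j). \tag{5}
$$

Both $\eta=\sigma$ and $\eta=\tau$ maximize this expression. Let

$$
B=\{(g,\xi):g_\theta\in\mathcal C_\sigma,\ g_{\theta'}\in\mathcal C_\tau\},\qquad B'=B+(hx_v,0).
$$

The translation adds positive multiples of $x_v$ to both $g_\theta$ and $g_{\theta'}$. Hence $B'\subset B$. Since $\cos\theta'\ge1/2$, Eq. (5) also shows that Eq. (4) holds on $B'$.

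By a change of variables and Eq. (3),

$$
\Pr[B']=\mathbb E\Big[\mathbf 1_B\,e^{-h\langle g,x_v\rangle-h^2|x_v|^2/2}\Big]\ge(1-2\epsilon L)\Pr[B,\ g\in\mathcal G].
$$

Therefore $\Pr[B\setminus B']\le2\epsilon L\Pr[B]+\Pr[B,\ g\notin\mathcal G]$. The sets $B$ for different ordered pairs $\sigma\ne\tau$ are disjoint, and their total probability is at most $u(S)$ by Lemma 1(a). Summing over the pairs proves the lemma. ∎

### 3.3 Ground States on a Short Arc

A third state can overcome the margin (4) only if its energy changes quickly along the arc. The next lemma reduces the candidates to a short list that does not depend on $\xi$.

Fix $R\ge1$. Given $g$, call $\sigma$ *likely at $\theta$* if $\Pr[g_\theta\in\mathcal C_\sigma\mid g]\ge e^{-R^2}$. At most $e^{R^2}$ states are likely at $\theta$.

**Lemma 3.** *For $\theta\ge0$, the probability that $\sigma(g_\theta)$ is not likely at $\theta$ is at most $9\theta A/R$.*

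*Proof.* Let $\xi'$ have correlation $1-R^{-2}$ with $\xi$, the pair being independent of $g$. Put $g'_\theta=g\cos\theta+\xi'\sin\theta$.

Condition on $g$, and consider a state of conditional probability $\pi<e^{-R^2}$. By hypercontractivity, it is the ground state of both $g_\theta$ and $g'_\theta$ with probability at most $\pi^{1+1/(2R^2)}\le e^{-1/2}\pi$. Summing over these states and averaging over $g$ gives

$$
(1-e^{-1/2})\Pr[\sigma(g_\theta)\text{ is not likely}]\le\Pr[\sigma(g_\theta)\ne\sigma(g'_\theta)].
$$

The vectors $g_\theta,g'_\theta$ are standard Gaussian with correlation $1-R^{-2}\sin^2\theta=\cos\omega$, where $0\le\omega\le3\theta/R$. The right-hand side therefore equals $p(\omega)\le3\theta A/R$. ∎

From now on, $\Lambda=\log_2N$.

**Lemma 4.** *Let $M=2^\mu$ with an integer $\mu\ge\sqrt\Lambda$, and suppose that $N^{-2}\le s\le N^{-1/2}M^{-8}$. Then, for an absolute constant $C_0\ge1$,*

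$$
r(s)\le C_0\Big(4^{\Lambda/\mu}\,r(Ms)+\frac AM+1\Big). \tag{6}
$$

*Proof.* Put $S=Ms$, $R=M^3$ and $\epsilon=1/(LM^3)$. Consider the angles $0,s,\dots,Ms$, and let $\mathcal T$ be the set of ground states at these angles.

*Step 1: the exceptional event.* We require that

- $g\in\mathcal G$;
- the conclusion of Lemma 2 holds for every ordered pair of these angles;
- the ground state at each of these angles is likely there;
- $|\langle\xi,\nu_{\sigma\tau}\rangle|\le3R$ whenever $\sigma\ne\tau$ are each likely at one of these angles.

The likely states are determined by $g$. The last requirement therefore fails with probability at most $2(M+1)^2e^{2R^2-9R^2/2}\le N^{-10}$. By Lemmas 2 and 3, the event $\mathcal E$ that some requirement fails satisfies

$$
\Pr[\mathcal E]\le\frac{8u(S)}M+\frac{18sA}M+6M^2N^{-10}. \tag{7}
$$

In Steps 2 and 3 we work outside $\mathcal E$.

*Step 2: every triangle in $\mathcal T$ has a very short side.* Label three distinct elements of $\mathcal T$ so that

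$$
k=d(\sigma,\tau)\ge d(\sigma,\eta)\ge d(\tau,\eta)=\ell .
$$

Let $j$ be as in Lemma 2, and let $z$ count the sites with $\sigma_i=\tau_i\ne\eta_i$. The inequalities read $k\ge k-j+z\ge j+z=\ell$. Hence $j\ge\ell/2$ and $k-j\ge k/2$.

Let $\theta'$ and $\theta''$ be angles of the grid at which $\tau$ and $\eta$ are the ground states. Equation (4), the optimality of $\eta$ at $\theta''$, and Eqs. (2) and (3) give

$$
\begin{aligned}
\frac{\epsilon\ell}{4\sqrt k}
&\le\Phi_{g_{\theta'}}(\tau)-\Phi_{g_{\theta'}}(\eta)
\le\langle g_{\theta'}-g_{\theta''},\,x_\tau-x_\eta\rangle\\
&\le2\sqrt{\ell N}\Big(\frac{S^2}2\cdot3\sqrt N+3SR\Big)
\le10SR\sqrt{\ell N}.
\end{aligned}
$$

Since $S\sqrt N\le M^{-7}$ and $M\ge2^{\sqrt\Lambda}$, we obtain

$$
\frac\ell k\le\Big(\frac{40L}M\Big)^2\le\frac1{2M}. \tag{8}
$$

*Step 3: $\mathcal T$ is small.* Take a subset of $\mathcal T$ of diameter $k>0$, and two of its points at distance $k$. By Eq. (8), each of its other points is within $k/(2M)$ of one of these two. The subset therefore splits into two parts of diameter at most $k/M$. After $\lceil\Lambda/\mu\rceil$ rounds of splitting, every part has diameter less than one. Thus

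$$
|\mathcal T|\le m:=2^{1+\Lambda/\mu}.
$$

*Step 4: counting the changes.* Let $X$ count the $i\in\{1,\dots,M\}$ with $\sigma(g_{(i-1)s})\ne\sigma(g_{is})$. By stationarity, $\mathbb EX=Mp(s)$.

A change between $\sigma$ and $\tau$ forces a zero of $\Phi_{g_\theta}(\sigma)-\Phi_{g_\theta}(\tau)$ inside the corresponding interval. This function is a nonconstant trigonometric polynomial of degree one, so it has at most two zeros in $[0,S]$. Hence $X\le m^2$ outside $\mathcal E$. Also, $\Pr[X\ge1]\le u(S)$ by Lemma 1(a). It follows that

$$
Mp(s)\le m^2u(S)+M\Pr[\mathcal E].
$$

We divide by $S$ and use Eq. (7). The hypotheses imply $6M^2N^{-10}\le s$, so

$$
p(s)/s\le(m^2+8)\,r(S)+18A/M+1 .
$$

Lemma 1(b) now gives Eq. (6). ∎

### 3.4 Proof of Theorem 1

Start from $t_0=3\Lambda/2$. As long as $t_i>54\sqrt\Lambda$, put

$$
\mu_i=\lfloor t_i/8\rfloor,\qquad t_{i+1}=t_i-\mu_i .
$$

Let $I$ be the first index with $t_I\le54\sqrt\Lambda$, and let $s_i=N^{-1/2}2^{-t_i}$. Then $s_0=N^{-2}$ and $s_{i+1}=2^{\mu_i}s_i$.

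For $i<I$ we have $\mu_i\ge t_i/9\ge6\sqrt\Lambda$, so Lemma 4 applies to $(s_i,\mu_i)$. Moreover $t_{i+1}\le\frac89t_i$. Consequently $I=O(\log\Lambda)$ and

$$
\sum_{i<I}\frac1{\mu_i}\le\frac{81}{54\sqrt\Lambda},\qquad
\Pi:=\prod_{i<I}C_04^{\Lambda/\mu_i}\le C_0^I\,2^{3\sqrt\Lambda}\le2^{4\sqrt\Lambda}.
$$

Iterating Eq. (6) and using Lemma 1(c), we get

$$
A-1\le r(s_0)\le\Pi\,r(s_I)+I\,\Pi\,\big(2^{-6\sqrt\Lambda}A+1\big).
$$

The coefficient of $A$ on the right is at most $1/2$, and $A$ is finite. Finally, $r(s_I)\le1/s_I\le\sqrt N\,2^{54\sqrt\Lambda}$. Rearranging proves the theorem. ∎

### 3.5 Energy Gap and Sufficient Precision

**Theorem 2.** *Let $\Gamma_N=\exp(C_1\sqrt{\log N})$, where $C_1$ is a sufficiently large absolute constant. For every $\Omega$, $V$, $\bar J$ and all $y,\delta>0$, the following hold.*

(a) **Isolation.** *The two lowest energies differ by at most $y$ with probability at most $\Gamma_Ny$.*

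(b) **Analog error.** *The couplings $J$ and $J+\delta\xi$ have the same unique ground state with probability at least $1-\Gamma_N\delta\sqrt N-N^{-10}$.*

(c) **Rounding.** *Let $\hat J_{ij}$ be the point nearest to $J_{ij}$ in a fixed translate of $\delta\mathbb Z$. Then $J$ and $\hat J$ have the same unique ground state with probability at least $1-\Gamma_N\delta\sqrt N-N^{-10}$.*

*Proof.* The claims are trivial unless $y\le1$ and $\delta\le\frac12N^{-1/2}$. By Lemma 1,

$$
\Pr[D(g)\le s]\le(CA+1)s\qquad(s\le N^{-1/2}). \tag{9}
$$

(a) By Eq. (2), a gap of at most $y$ implies $D(g)\le y/(2\sqrt{N-1})$. Apply Eq. (9) and Theorem 1.

(b) With $\theta=\arctan\delta$, we have $g+\delta\xi=\sqrt{1+\delta^2}\,g_\theta$. If $g_\theta\in\mathcal G$, this dilation changes each $\langle g_\theta,\nu_{\sigma\tau}\rangle$ by at most $\frac32\delta^2\sqrt N<\delta$. It therefore preserves the cell when $D(g_\theta)>\delta$. The failure probability is at most $p(\theta)+\Pr[D(g)\le\delta]+N^{-10}$. Apply Lemma 1(a), Eq. (9) and Theorem 1.

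(c) The rounding error is a function of $J$, so part (b) does not apply. Appendix B shows that the failure probability is at most $C\delta A+N^{-10}$. Theorem 1 then gives the claim. ∎

### 3.6 Critical Number of Bits

The converse involves the mean energy gained from the Gaussian part,

$$
W=\mathbb E\max_\sigma\Phi_g(\sigma)-\max_\sigma\Phi_0(\sigma).
$$

**Theorem 3.** *For each $i<j$, let $Q_{ij}$ be a fixed measurable function on $\mathbb R$ with at most $2^b$ values. For every estimator $\hat\sigma$ computed from the words $Q_{ij}(J_{ij})$ and from $\Omega,V,\bar J$,*

$$
\Pr[\hat\sigma=\sigma(g)]\le\exp\Big(-\frac{W^2}{2^{2b+15}N^2}\Big)+e^{-N/100}.
$$

*Moreover, suppose that there are no constraints, $V=0$, and the symmetric zero-diagonal matrix $\bar J$ has operator norm at most $B\sqrt N$. Then $W\ge c_BN^{3/2}$, where $c_B>0$ depends only on $B$.*

The proof is in Appendix C.

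**Corollary.** *The following hold as $N\to\infty$.*

(i) *Let $\Omega$ and $V$ be arbitrary, and let $|\bar J_{ij}|\le K$. A uniform $b$-bit quantizer preserves the ground state with probability tending to one if*

$$
b\ge\tfrac12\log_2N+\log_2(1+K)+C\sqrt{\log N}.
$$

(ii) *For the unconstrained problems of Theorem 3 with $B$ fixed, every entrywise $b$-bit encoding and every decoder succeed with probability tending to zero if $b-\frac12\log_2N\to-\infty$.*

*Proof.* For (i), divide $[-K-3L,K+3L]$ into $2^b$ equal intervals and round to their midpoints. There is no overflow on $\mathcal G$, so Theorem 2(c) applies with $\delta=2^{1-b}(K+3L)$. Part (ii) follows from Theorem 3. ∎

As an example, consider the Hebbian-glassy model of Refs. [6, 7], with fixed loading rate $\alpha>0$ and glassy strength $\Delta>0$. After rescaling,

$$
\bar J_{ij}=\frac1{\Delta\sqrt N}\sum_{\mu=1}^{\lfloor\alpha N\rfloor}\zeta_i^\mu\zeta_j^\mu ,
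$$

where the $\zeta_i^\mu$ are independent uniform signs. Hoeffding's inequality and the standard norm bound for sign matrices give $K=O(\sqrt{\log N})$ and $\|\bar J\|=O(\sqrt N)$ with high probability. Both parts of the corollary apply. The critical number of bits for this model is therefore $\frac12\log_2N+O(\sqrt{\log N})$.

## 4. Discussion

The word length that a machine needs depends on its task. Take $\bar J=0$ and a symmetric grid. The rounding errors are then independent, centered and bounded by $\delta/2$. By Hoeffding's inequality and a union bound, rounding changes all energies by $O(\delta N^{3/2})$ with high probability. A fixed step thus approximates the energy on its natural scale $N^{3/2}$, in line with the suggestion of Ref. [6]. The exact solution behaves differently. For the problems covered by both parts of the corollary, it costs, to leading order, one more bit each time $N$ is quadrupled.

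The upper bound uses no information about the phase of the model or its low-lying states. The quadratic structure enters mainly through Eq. (5), which provides a direction that favors two given states equally and penalizes their mixtures. Linear weights have no such direction. For $N$ independent spins in Gaussian fields, the gap is of order $1/N$, and rounding to $\delta\mathbb Z$ creates ties with high probability when $N\delta\to\infty$.

The results have several limitations.

- They are asymptotic. The constants are far too large to prescribe a word length for present machines, and we do not know whether $\Gamma_N$ can be replaced by a power of $\log N$ for all $\Omega$ and $V$.
- All pair couplings must have a Gaussian component. Sparse graphs and the purely Hebbian matrix are not covered.
- Only the couplings are rounded, while $V$ is kept exact.
- The quantizer of Ref. [6] rounds away from zero. Theorem 3 covers it as it stands. The sufficiency result covers its words when the range is wide enough and each word is read as the midpoint of its interval.

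## 5. Conclusion

We bounded the total surface area of the ground-state cells by $N^{1/2+o(1)}$ for every Ising problem whose pair couplings all have independent standard Gaussian components. This yields an isolation theorem with no polynomial loss in $N$. It also shows that $(\frac12+o(1))\log_2N$ bits preserve the exact solution when the nominal couplings have size $N^{o(1)}$. For unconstrained quadratic problems of nominal norm $O(\sqrt N)$, no entrywise encoding achieves a smaller leading constant.

## Appendix A: Derivation of Lemma 1

(a) If the arc starts in $\mathcal C_\sigma$ and leaves it, then it meets $\partial\mathcal C_\sigma$. This event has probability at most $\gamma(\mathcal C_\sigma)$. By the Rice formula applied to each facet, it also has probability at most $sa_\sigma$. Sum over $\sigma$.

(b) The function $D$ is concave on $\mathcal C_\sigma$. By Prékopa's theorem,

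$$
f(t)=\gamma\{g\in\mathcal C_\sigma:D(g)>t\}
$$

is log-concave on $[0,\infty)$. Since $f'(0+)=-a_\sigma$, we have $f(s)\le f(0)e^{-sa_\sigma/f(0)}$. The inequality $1-e^{-y}\ge\frac12\min\{1,y\}$ gives $f(0)-f(s)\ge\frac12\min\{f(0),sa_\sigma\}$. Summing over $\sigma$ proves the first inequality.

For the second, let $\sigma=\sigma(g)$, let $\tau$ attain the minimum defining $D(g)$, and put $\nu=\nu_{\sigma\tau}$. For each fixed pair, $D(g)\le s$ confines $\langle g,\nu_{\sigma\tau}\rangle$ to a fixed interval of length $s$. Hence

$$
\Pr\big[D(g)\le s,\ |\langle g,\nu\rangle|>3\sqrt N\big]\le4^Nse^{-9N/2}\le s.
$$

On the rest of $\{D(g)\le s\}$,

$$
\frac{\Phi_{g_s}(\sigma)-\Phi_{g_s}(\tau)}{|x_\sigma-x_\tau|}
=D(g)+(\cos s-1)\langle g,\nu\rangle+\sin s\,\langle\xi,\nu\rangle
\le\tfrac52s+\sin s\,\langle\xi,\nu\rangle .
$$

This is negative when $\langle\xi,\nu\rangle<-3$, an event of fixed positive probability given $g$. Thus $p(s)\ge c\,(\Pr[D(g)\le s]-s)$.

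(c) The inner normals of $\mathcal C_\sigma$ are among the $\nu_{\sigma\tau}$, and $\langle x_\sigma,\nu_{\sigma\tau}\rangle=\frac12|x_\sigma-x_\tau|\ge\sqrt{N-1}$. The divergence theorem for the field $\varphi\,x_\sigma$ gives

$$
\sqrt{N-1}\,a_\sigma\le\mathbb E[\langle g,x_\sigma\rangle;\ g\in\mathcal C_\sigma]. \tag{A1}
$$

The usual bound on the maximum of Gaussian variables gives

$$
\mathbb E\max_\sigma\langle g,x_\sigma\rangle\le\sqrt{2n\log|\Omega|}\le N\sqrt{N-1}. \tag{A2}
$$

Summing Eq. (A1) therefore yields $A\le N$. Equations (A1) and (3) also give

$$
a_\sigma\le N^2\gamma(\mathcal C_\sigma)+N\,\mathbb E[\,|g|;\ g\in\mathcal C_\sigma\setminus\mathcal G\,].
$$

By the Cauchy–Schwarz inequality, the last terms sum to at most $N\cdot N\cdot N^{-5}\le1$. Hence $r(N^{-2})=\sum_\sigma\min\{N^2\gamma(\mathcal C_\sigma),a_\sigma\}\ge A-1$. ∎

## Appendix B: Derivation of the Rounding Bound

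Let $\delta\le N^{-1/2}$ and $q=\hat J-\bar J$. The grid partitions the space of $g$ into cubes of side $\delta$, and $q$ is the center of the cube containing $g$. We prove that

$$
\Pr[q\notin\mathcal C_{\sigma(g)}]\le C\delta A+N^{-10}. \tag{B1}
$$

Fix a cube that meets $\mathcal G$. Its center satisfies $|q_e|\le3L$ for every pair $e=(i,j)$, and $|\langle q,\nu_{\sigma\tau}\rangle|\le4\sqrt N$ for all $\sigma\ne\tau$. Let $\gamma_q$ be $\gamma$ conditioned on this cube.

Under $\gamma_q$, the variables $y_e=g_e-q_e$ are independent, with densities proportional to $e^{-q_ey-y^2/2}$ on $[-\delta/2,\delta/2]$. These densities are at least $1/(2\delta)$ on that interval. In particular, $\operatorname{Var}y_e\ge\delta^2/24$.

*A cell that misses the center misses a fixed fraction of the cube.* Let $\psi$ be the cumulant generating function of the above density with $q_e=0$. It is even, $\psi''(0)\le\delta^2/4$, and $|\psi^{(4)}|\le C\delta^4$ everywhere. Thus

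$$
\mathbb Ey_e=\psi'(-q_e)=-\psi''(0)\,q_e+O(\delta^4L^3).
$$

For $Y=\langle g-q,\nu_{\sigma\tau}\rangle$, it follows that

$$
|\mathbb EY|\le\delta^2\sqrt N+C\delta^4L^3N\le2\delta,\qquad\operatorname{Var}Y\ge\delta^2/24 .
$$

Each summand of $Y$ is bounded by $\delta/\sqrt{N-1}$. The Berry–Esseen theorem, whose error here is $O(N^{-1/2})$, gives $\gamma_q(Y\le0)\ge c$.

If $q\notin\mathcal C_\sigma$, choose $\tau\ne\sigma$ with $\Phi_q(\tau)\ge\Phi_q(\sigma)$. Then $\mathcal C_\sigma\subset\{Y>0\}$, and so $\gamma_q(\mathcal C_\sigma)\le1-c$.

*Isoperimetry inside the cube.* The coordinatewise quantile map sends $\gamma$ to $\gamma_q$. It is $\delta$-Lipschitz by the lower bound on the densities. Hence, if $q\notin\mathcal C_\sigma$, Gaussian isoperimetry gives

$$
c\,\gamma_q(\mathcal C_\sigma)\le\min\{\gamma_q(\mathcal C_\sigma),1-\gamma_q(\mathcal C_\sigma)\}\le2\delta\,\gamma_q^+(\mathcal C_\sigma).
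$$

Here $\gamma_q^+(\mathcal C_\sigma)$ is the integral of the density of $\gamma_q$ over the part of $\partial\mathcal C_\sigma$ in the open cube. Multiply by the Gaussian measure of the cube, and sum over these cubes and states. The right-hand sides add up to at most $2\delta A$. The cubes that miss $\mathcal G$ have total measure at most $N^{-10}$. This proves Eq. (B1). ∎

## Appendix C: Derivation of Theorem 3

If the words revealed the ground state, we could push the unknown digits in its favor without changing the words. This would produce a large margin more often than the Gaussian law allows.

*A large margin is unlikely.* For $h\ge0$, let $\mathcal M_h=\bigcup_\sigma(\mathcal C_\sigma+hx_\sigma)$. The function $F(g)=\max_\sigma\Phi_g(\sigma)$ is $\sqrt n$-Lipschitz, and $\langle g,x_{\sigma(g)}\rangle\ge F(g)-F(0)$. A change of variables and Gaussian concentration give

$$
\gamma(\mathcal M_h)\le\mathbb E\,e^{-h\langle g,x_{\sigma(g)}\rangle-h^2n/2}\le e^{-hW}. \tag{C1}
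$$

*Moving the unknown digits.* Let $w_e=Q_e(J_e)$, and let $\pi_e(w)$ be the probability of the word $w$. Given $w_e=w$, the density of $g_e$ is at most $1/\pi_e(w)$. Its quantile function $G_{e,w}$ therefore satisfies

$$
G_{e,w}(y')-G_{e,w}(y)\ge\pi_e(w)(y'-y)\qquad(0<y<y'<1).
$$

We realize $g_e=G_{e,w_e}(U_e)$, where the $U_e$ are independent uniform variables on $(0,1)$, independent of the words.

We may assume that $\hat\sigma$ is a deterministic function of the words with values in $\Omega$. Write $\hat x=x_{\hat\sigma}$. For $0\le\lambda\le1/2$, define

$$
U'_e=U_e+\lambda\hat x_e\min\{U_e,1-U_e\},\qquad g'_e=G_{e,w_e}(U'_e).
$$

Given the words, the $U'_e$ are independent. Each has a density on $(0,1)$ whose square integrates to $(1-\lambda^2)^{-1}$. By the Cauchy–Schwarz inequality and Eq. (C1),

$$
\Pr[g'\in\mathcal M_h]\le(1-\lambda^2)^{-n/2}\gamma(\mathcal M_h)^{1/2}\le e^{(\lambda^2N^2-hW)/2}. \tag{C2}
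$$

*The move creates a margin.* We always have $\hat x_e(g'_e-g_e)\ge0$. Call $e$ *good* if $\pi_e(w_e)\ge2^{-b-1}$ and $U_e\in[\frac14,\frac34]$. For good $e$, we have $\hat x_e(g'_e-g_e)\ge\lambda2^{-b-3}$.

The pairs are good independently, each with probability at least $1/4$. By Hoeffding's inequality, at least one eighth of the pairs across every cut are good, except with probability at most

$$
\sum_{1\le k\le N/2}N^ke^{-k(N-k)/32}\le e^{-N/100}.
$$

Put $h=\lambda2^{-b-6}$. The vector $\hat x-x_\tau$ equals $2\hat x$ on a cut and vanishes elsewhere. Outside the exceptional event, therefore,

$$
\langle g'-g,\hat x-x_\tau\rangle\ge h\langle\hat x,\hat x-x_\tau\rangle\qquad\text{for all }\tau\in\Omega .
$$

If also $g\in\mathcal C_{\hat\sigma}$, then $g'-h\hat x\in\mathcal C_{\hat\sigma}$, and so $g'\in\mathcal M_h$.

Choose $\lambda=2^{-b-7}W/N^2$. This is allowed because $0\le W\le N^{3/2}$, by Jensen's inequality and Eq. (A2). Equation (C2) then gives the first assertion.

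*Lower bound on $W$.* After a gauge transformation, we may assume that the all-ones state $\mathbf 1$ maximizes $\Phi_0$. Since $|\bar J\mathbf 1|^2\le B^2N^2$, there is a set $\mathcal I$ of $\lfloor N/2\rfloor$ sites with $|(\bar J\mathbf 1)_i|\le2B\sqrt N$. Flipping a set $T\subset\mathcal I$ lowers $\Phi_0$ by

$$
2\sum_{i\in T}(\bar J\mathbf 1)_i-2\,\mathbf 1_T^{\top}\bar J\,\mathbf 1_T\le6B\sqrt N\,|T|.
$$

For $i\in\mathcal I$, let $Z_i=\sum_{j\notin\mathcal I}g_{ij}$. This variable is centered Gaussian with variance at least $N/2$. Flip the set $T=\{i\in\mathcal I:Z_i<-3B\sqrt N\}$. The couplings inside $\mathcal I$ and inside its complement are independent of $T$, so they contribute zero on average. Hence

$$
W\ge2\sum_{i\in\mathcal I}\mathbb E\big(-Z_i-3B\sqrt N\big)_+\ge c_BN^{3/2}. \qquad∎
$$
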